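# Static Packet Drops Are Within a Sharp Factor 1.029… (Poisson Updates) or 1+1/√2 (Renewal Updates) of the Best Switching Policy for Average Age of Information

Claude

*Autonomous unpublished manuscript*

## Abstract

A source without storage must discard a packet whenever an update arrives during a transfer. Kavitha, Altman and Saha studied policies that choose, after each delivery, between dropping the new packets (DNP) and dropping the old packets (DOP) until the next delivery. They observed numerically that using one of the two schemes forever almost minimizes the average age of information. We determine the exact worst case of this observation, for a single source with IID transfer times and finite second moments. With Poisson updates, the better static scheme is within a factor $\kappa$ of every such switching policy, at every update rate and for every transfer time distribution. The best constant is given by an explicit three-variable maximization and satisfies $1.0290<\kappa<1.0292$. With renewal updates the guarantee is much weaker, and the best constant is $1+1/\sqrt2\approx1.707$. We also obtain the exact worst case under any bound on the relative mean deviation of the inter-arrival times. It equals $1$ for periodic updates. All these worst cases are approached by threshold policies, with transfer times that take three values.

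## 1 Introduction

In monitoring applications, a receiver mainly needs its latest update to be recent. The average age of information (AAoI) [3] measures this. When updates compete for a link that can hold only one packet, the AAoI depends on which packets are sacrificed. Keeping the packet in transfer preserves the work already done, while replacing it gives fresher content.

In [1] (see also [2]) the authors pose this as a control problem with Poisson updates. At each delivery the source selects DNP or DOP, and keeps the selection until the next delivery. They prove that a static choice is optimal among stationary Markov randomized policies under either of two sufficient conditions. For the remaining cases they optimize threshold policies numerically for several distributions. They find that switching sometimes helps, but never significantly. They give no bound on the gain.

The AAoI of the two static schemes is computed in [4] for Poisson updates and in [5] for renewal updates. Another line of work takes a separate decision at each arrival or in each slot. In [6, 7] the authors derive structural properties of optimal preemption in discrete time. In [8] preemption depends on the elapsed service time, and in [9] on the age at the destination as well. In [10] the authors derive optimality equations in continuous time, solve the exponential case, and compare policies numerically for other distributions. To our knowledge, none of these works bounds the worst-case gain of switching over the better of DNP and DOP.

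We find this gain exactly. We keep the decision epochs of [1], but allow randomization and arbitrary dependence on the past. Second moments are assumed finite throughout.

- **Poisson updates (Theorem 1).** The worst-case ratio of the better static AAoI to the optimal AAoI is a constant $\kappa\in(1.0290,1.0292)$. So the numerical observation of [1] holds for all distributions and rates, and it cannot be strengthened below $\kappa$.
- **Renewal updates (Theorem 2).** The worst-case ratio is $1+1/\sqrt2$. If the inter-arrival time $\xi$ satisfies $E|\xi-E\xi|\le 2bE\xi$, the worst-case ratio is exactly
$$\frac{2-2u+u^2}{2-4u+3u^2},\qquad u=\min\{b,\,2-\sqrt2\}.$$

Thus the near-optimality of static drops is a property of the update process. With bursty updates, the threshold policies of [1] can remove about 41% of the AAoI. Our upper bounds concern switching between DNP and DOP once per delivery. They do not apply to the finer controls of [6]–[10].

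Section 2 describes the model. Section 3 derives bounds for general switching policies. Sections 4 and 5 treat Poisson and renewal updates. The proofs are in the appendices.

**Notation.** The subscripts $n$ and $o$ always stand for DNP and DOP, and $j,k$ number the cycles. We write $E[X;A]=E[X1_A]$ and $x^+=\max\{x,0\}$.

## 2 System with losses and the static schemes

Updates arrive with IID inter-arrival times distributed as $\xi>0$, with mean $\mu$. Transfer times are IID copies of $T\ge0$, independent of the arrivals, and are not known in advance. We assume
$$E[\xi^2]<\infty,\qquad E[T^2]<\infty,\qquad \gamma:=P(T\le\xi)>0 .$$
The last condition says that DOP delivers packets. It is automatic for Poisson updates.

An update that finds the source idle starts its transfer at once. An update that finds it busy is discarded under DNP, and replaces the packet in transfer under DOP. If a completion and an arrival coincide, the completion is handled first.

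**Age and policies.** The age $G(t)$ is the time elapsed since the arrival of the last delivered packet. A *switching policy* selects DNP or DOP initially and at each delivery, and uses that scheme until the next delivery. The selection may depend on the entire past and on independent random bits. The AAoI of a policy is
$$\bar a=E\Big[\limsup_{t\to\infty}\frac1t\int_0^tG(s)\,ds\Big].$$
Our lower bounds hold almost surely, even for the lower limit.

Let $\bar a^*$ be the infimum of $\bar a$ over switching policies, and let $\bar a_n,\bar a_o$ be the values of the static schemes. We study
$$\mathcal R(\xi,T):=\frac{\min\{\bar a_n,\bar a_o\}}{\bar a^*}\ \ge 1 .$$

**Cycles.** Let $A_j$ be the $j$-th arrival that finds the source idle. Cycle $j$ runs from $A_j$ to $A_{j+1}$, uses one scheme $i_j\in\{n,o\}$, and contains one delivery. Let

- $L_j=A_{j+1}-A_j$ be its length,
- $D_j$ be the time from $A_j$ to the delivery,
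- $G_j$ be the age just after the delivery,
- $Y_j=G_j+L_j-D_j$ be the age at the end of the cycle.

The area under the age curve in this cycle is
$$Y_{j-1}D_j+C_j,\qquad C_j:=\tfrac12\big(D_j^2+Y_j^2-G_j^2\big).\tag{1}$$
Given the past at $A_j$, the law of $(L_j,D_j,G_j,Y_j)$ depends only on $i_j$. We write $(L_i,D_i,G_i,Y_i,C_i)$ for a generic cycle under scheme $i\in\{n,o\}$, and set
$$d_i=E[L_i],\qquad \tau_i=E[D_i],\qquad \Delta=\tau_o-\tau_n .$$
By (1) and the law of large numbers,
$$\bar a_i\,d_i=E[C_i]+\tau_iE[Y_i].\tag{2}$$
Formulas (3) and (4) below are known [5]. We include their short derivations because we use the ingredients, and because our distributions have atoms.

### 2.1 Dropping the new packets

Here $D_n=G_n=T$ and $Y_n=L_n=\xi_1+\dots+\xi_\nu$, where $\nu\ge1$ is the first index at which this sum reaches $T$. Wald's identity gives $d_n=\mu E[\nu]$ and $E[\sum_{l\le\nu}\xi_l^2]=E[\nu]E[\xi^2]$. Since $L_n\le T+\xi_\nu$, the second moment of $L_n$ is finite. From (2),
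$$\bar a_n=E[T]+\frac{E[L_n^2]}{2d_n}.\tag{3}$$

### 2.2 Dropping the old packets

Here $(G_o,Y_o)$ has the law of $(T,\xi)$ given $T\le\xi$. The total time $W$ spent on interrupted packets is independent of this pair. We have $D_o=W+G_o$ and $L_o=W+Y_o$. Conditioning on the first attempt gives
$$E[W]=\frac{E[\xi;\xi<T]}{\gamma},\qquad E[W^2]=\frac{E[\xi^2;\xi<T]}{\gamma}+2E[W]^2 .$$
Hence $d_o=\mu/\gamma$ and $E[C_o]=E[\xi^2]/(2\gamma)+\tau_oE[W]$. From (2),
$$\bar a_o=\frac{E[\xi^2]}{2\mu}+\tau_o,\qquad \tau_o=E[W]+E[G_o]=\frac{E[\min\{T,\xi\}]}{\gamma}.\tag{4}$$

## 3 Controlled drops: General bounds

By (1), a cycle affects the area of the next one only through the product of its final age and the next busy time. When $\Delta>0$, switching pays by using the faster scheme, DNP, when the inherited age is large. We now limit this saving.

### 3.1 Lower bounds for all switching policies

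We use one of two state variables:

- $Z_j=Y_j$, which is allowed for any renewal updates;
- $Z_j=G_j+1/\lambda$, which is allowed for Poisson updates of rate $\lambda$.

In both cases $E[Z_i]=E[Y_i]$. For $z\ge0$ define
$$U(z)=\frac{E[(z-Z_n)^+]}{d_n},\qquad V(z)=\frac{E[(Z_o-z)^+]}{d_o}.$$

**Lemma 1.** *(a) If $\Delta\le0$, then $\bar a^*=\bar a_o$.*

*(b) If $\Delta>0$, then for every $z\ge0$,*
$$\bar a^*\ge\min\{\bar a_n-\Delta U(z),\ \bar a_o-\Delta V(z)\}.$$

Part (a) extends Theorems 1 and 3(a) of [1] to renewal updates and history-dependent policies. Part (b) is an instance of the standard verification argument for average-cost decision processes [11], with a piecewise linear potential.

The function $U$ increases continuously from $0$ to $\infty$, and $V$ decreases continuously to $0$. So they meet, and the common value controls the relative gain.

**Lemma 2.** *Suppose $\Delta>0$ and $U(z)=V(z)=u$. Then*
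$$1-\frac1{\mathcal R(\xi,T)}\le\frac{\Delta u}{\bar a_o}.$$

### 3.2 Threshold policies

As in [1], the threshold policy $\theta$ selects DOP when $G_j<\theta$ and DNP otherwise. The next lemma is the renewal version of formula (19) of [1].

**Lemma 3.** *Suppose $\pi_o:=P(G_n<\theta)$ and $\pi_n:=P(G_o\ge\theta)$ are positive. Then the AAoI of the threshold policy is*
$$\bar a(\theta)=\frac{\pi_n\big(\bar a_nd_n+\Delta E[Y_n;G_n<\theta]\big)+\pi_o\big(\bar a_od_o-\Delta E[Y_o;G_o\ge\theta]\big)}{\pi_nd_n+\pi_od_o}.\tag{5}$$

## 4 Controlled drops: Poisson updates

For $0<x\le m$ and $y>0$ define
$$\ell(m,x,y)=\frac{1-(1+m)\,e^{-m}\,\dfrac{ye^{x}+xe^{-y}}{x+y}}{\dfrac{1+m}{y}+\dfrac{e^{m+y}}{x}},\qquad \ell^*=\sup\ell,\qquad\kappa=\frac1{1-\ell^*}.\tag{6}$$

**Theorem 1.** *Let $\xi$ be exponential with any rate $\lambda>0$. Then*
$$\sup_{T:\ E[T^2]<\infty}\mathcal R(\xi,T)=\kappa,\qquad 1.0290<\kappa<1.0292 .$$
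*The supremum is approached by threshold policies, with transfer times that take three values.*

The proof (Appendix A) reduces the bound of Lemma 2 to two-point distributions, with mean $m$ and atoms $m-x$ and $m+y$. A rare third value then equalizes the two static schemes, and at that point Lemma 2 is tight.

**A nearly extremal example.** Take $\lambda=1$. Let $T=0.8$ with probability $4/19$ and $T=2.7$ otherwise. Now replace $T$ by a large value $M$ with probability $c/M^2$, where $c\approx17.03$. As $M\to\infty$, both static schemes have AAoI about $6.773$. The threshold $\theta=2$ gives about $6.582$.

## 5 Controlled drops: Renewal updates

We measure the irregularity of the updates by the relative mean deviation (the Pietra index)
$$\beta(\xi)=\frac{E|\xi-\mu|}{2\mu}=\frac{E[(\xi-\mu)^+]}{\mu}=\frac{E[(\mu-\xi)^+]}{\mu}\in[0,1).$$
Let
$$K(u)=\frac{2-2u+u^2}{2-4u+3u^2}.$$

**Theorem 2.** *For every $b\in[0,1)$, the supremum over the pairs $(\xi,T)$ of Section 2 with $\beta(\xi)\le b$ is*
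$$\sup\mathcal R(\xi,T)=K\big(\min\{b,\,2-\sqrt2\}\big).$$
*In particular, a static scheme is optimal for periodic updates, and the supremum over all renewal updates is $1+1/\sqrt2$.*

*For $b>0$, the supremum is approached by threshold policies, with two-valued $\xi$ and three-valued $T$. The upper bound remains valid if each selection may be postponed to the next arrival.*

In the extremal example, updates come in dense bursts separated by gaps. DOP delivers nothing until a burst ends. DNP delivers throughout a burst, but is repeatedly exposed to the rare long transfer. The threshold policy uses DNP for a short time at the start of a burst, which clears the age built up in the gap. It then returns to DOP and avoids almost all of the exposure.

Poisson updates have $\beta=1/e$, for which Theorem 2 gives about $1.498$. Thus a different update process, no more irregular in this sense, can have a gap about 17 times the largest Poisson gap.

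## 6 Conclusions

We determined how much can be gained by choosing between DNP and DOP once per delivery. For Poisson updates, the better static scheme is always within 2.92% of the optimum, and some instances exceed 2.90%. Any larger improvement in that model must use controls outside this class. For renewal updates the excess can approach 70.7%, and Theorem 2 gives the exact interpolation from periodic to bursty traffic.

Our extremal examples use a rare, very long transfer. The worst case may be smaller within restricted families of transfer times. Dependent inter-arrival times and the multi-source models of [1] are not covered here.

## Appendix A: Proofs

We first record two facts that hold almost surely under any switching policy. Let $N_i(k)$ count the cycles among the first $k$ that use scheme $i$.

*Sums over cycles.* The scheme is selected before its cycle begins, so the cycles that use a given scheme form an IID sequence. For any integrable function $F$ of a cycle and its scheme, the strong law gives
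$$\sum_{j\le k}F_j=N_n(k)E[F_n]+N_o(k)E[F_o]+o(k).\tag{7}$$
In particular $A_{k+1}=N_n(k)d_n+N_o(k)d_o+o(k)$ and $A_{k+1}/A_k\to1$. So it suffices to evaluate time averages at the epochs $A_k$.

*The total area.* Martingale differences with bounded second moments have partial sums $o(k)$ almost surely [12, Chapter VII]. This applies to $Y_{j-1}(D_j-\tau_{i_j})$, because $i_j$ is known at $A_j$.

For Poisson updates it also applies to $(Y_j-G_j-1/\lambda)\tau_{i_{j+1}}$. Indeed, the idle time $Y_j-G_j$ is exponential and independent of the past at the delivery, including the selection made there.

The boundary terms are $o(k)$. So for either choice of $Z$, (1) gives
$$\int_0^{A_{k+1}}G(t)\,dt=\sum_{j\le k}\big(C_j+Z_j\,\tau_{i_{j+1}}\big)+o(k).\tag{8}$$
With $Z=Y$, this argument also covers selections made at $A_{j+1}$.

**Proof of Lemma 1.** (a) Take $Z=Y$. Each summand in (8) is at least $C_j+\tau_oY_j$. In a DOP cycle this has mean $\bar a_od_o$, by (2). In a DNP cycle it has mean $E[L_n^2]/2+\tau_od_n$. Now
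$$E[L_n^2]\ge E\Big[\sum_{l\le\nu}\xi_l^2\Big]=d_n\frac{E[\xi^2]}{\mu},$$
so by (4) this mean is at least $\bar a_od_n$. By (7), every policy has AAoI at least $\bar a_o$.

(b) Let $I_j=1_{\{i_j=o\}}$. Then
$$Z_j\tau_{i_{j+1}}=\tau_nZ_j+\Delta Z_jI_{j+1}\ge\tau_nZ_j+\Delta\big(zI_{j+1}-(z-Z_j)^+\big).$$
The sums of $I_{j+1}$ and of $I_j$ over $j\le k$ differ by at most one. So the area in (8) is at least $\sum_{j\le k}F_j+o(k)$, where
$$F_j=C_j+\tau_nZ_j+\Delta\big(zI_j-(z-Z_j)^+\big).$$
By (2), $E[F_n]=d_n(\bar a_n-\Delta U(z))$. Since $z-(z-Z)^+=Z-(Z-z)^+$, we also have $E[F_o]=d_o(\bar a_o-\Delta V(z))$. The claim follows from (7). ∎

**Proof of Lemma 2.** Let $\alpha=\min\{1,\bar a_n/\bar a_o\}$, so that $\min\{\bar a_n,\bar a_o\}=\alpha\bar a_o$. We apply Lemma 1(b) at the point $\alpha z$.

The function $U$ is convex with $U(0)=0$, so
$$\bar a_n-\Delta U(\alpha z)\ge\alpha(\bar a_o-\Delta u).$$
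The function $V$ is also convex. Moreover $V(0)=E[Y_o]/d_o\le1$ and $\Delta\le\tau_o\le\bar a_o$. Hence
$$\bar a_o-\Delta V(\alpha z)\ge\alpha(\bar a_o-\Delta u)+(1-\alpha)\big(\bar a_o-\Delta V(0)\big)\ge\alpha(\bar a_o-\Delta u).$$
Thus $\bar a^*\ge\alpha\bar a_o(1-\Delta u/\bar a_o)$. ∎

**Proof of Lemma 3.** The numbers of switches in the two directions differ by at most one. By (7), $N_n(k)\pi_o-N_o(k)\pi_n=o(k)$, so $N_i(k)/k\to\pi_i/(\pi_n+\pi_o)$.

With $Z=Y$, the summand in (8) is $C_j+\tau_nY_j+\Delta Y_j1_{\{G_j<\theta\}}$. By (2), its means under the two schemes are the two brackets in (5). Apply (7). ∎

**Proof of Theorem 1.** Rescale time so that $\lambda=1$, and put $m=E[T]$. Then $\gamma=E[e^{-T}]$, $d_n=1+m$ and $d_o=1/\gamma$. Formulas (3) and (4) become
$$\bar a_n=1+m+\frac{E[T^2]}{2(1+m)},\qquad\bar a_o=\frac1\gamma,\qquad\frac{\Delta}{\bar a_o}=\delta:=1-\gamma(1+m).\tag{9}$$
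Take $Z=G+1$ and write $z=\theta+1$. Since $P(T\le\xi\mid T)=e^{-T}$,
$$U=\frac{E[(\theta-T)^+]}{1+m},\qquad V=E\big[(T-\theta)^+e^{-T}\big].\tag{10}$$

*Upper bound.* By Lemmas 1(a) and 2, it suffices to prove $\delta u\le\ell^*$ when $\delta>0$ and $U=V=u>0$. In this case $p:=P(T\le\theta)$ lies in $(0,1)$. Define
$$s=E[T\mid T\le\theta],\qquad t=-\log E[e^{-T}\mid T>\theta],$$
so that $0\le s<\theta<t$. Let $T'$ equal $s$ with probability $p$ and $t$ otherwise. Primes denote quantities computed for $T'$. We make four comparisons.

1. Jensen's inequality gives $t\le E[T\mid T>\theta]$, so $m'\le m$.
2. It also gives $e^{-s}\le E[e^{-T}\mid T\le\theta]$, so $\gamma'\le\gamma$. Hence $\delta'\ge\delta$.
3. We have $E[(\theta-T')^+]=E[(\theta-T)^+]$, so $U'\ge u$.
4. The function $w\mapsto w(-\log w-\theta)$ is concave. Applying it to $e^{-T}$ given $T>\theta$ yields $V'\ge u$.

Explicitly, $U'=p(\theta-s)/(1+m')$ and $V'=(1-p)(t-\theta)e^{-t}$. Therefore
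$$t-s\ge u\Big(\frac{1+m'}{p}+\frac{e^t}{1-p}\Big).$$
Put $x=m'-s=(1-p)(t-s)$ and $y=t-m'=p(t-s)$. Dividing by $t-s$ gives
$$u\le\Big(\frac{1+m'}{y}+\frac{e^{m'+y}}{x}\Big)^{-1}.$$
Also $\gamma'=e^{-m'}(ye^x+xe^{-y})/(x+y)$. Hence $\delta u\le\ell(m',x,y)\le\ell^*$.

*Sharpness.* Fix $(m,x,y)$ with $\ell:=\ell(m,x,y)\ge0.0282$. By Lemma 4(a) in Appendix B, the supremum of $\ell$ over these triples is $\ell^*$.

Let $T$ equal $s=m-x$ with probability $y/(x+y)$, and $t=m+y$ otherwise. Choose $\theta\in(s,t)$ so that the two quantities in (10) are equal. The preceding computation, now with equalities, shows that their common value $u$ satisfies $\delta u=\ell$.

We have $E[T^2]=m^2+xy$. By (9) and Lemma 4(b),
$$\bar a_o-\bar a_n=(1+m)\Big(\frac{\delta}{1-\delta}-\frac{m^2+xy}{2(1+m)^2}\Big)>0 .$$
Set $c=2(1+m)(\bar a_o-\bar a_n)$. Replace $T$ by $M$ with probability $c/M^2$, and let $M\to\infty$. The quantities $m,\gamma,\Delta,U,V$ converge to their former values, while $E[T^2]$ increases by $c$ in the limit. So both static values converge to $1/\gamma$.

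The idle time is independent of $G$ and has mean one. Hence
$$E[Y_n;G_n<\theta]=(\theta+1)\pi_o-d_nU,\qquad E[Y_o;G_o\ge\theta]=(\theta+1)\pi_n+d_oV .$$
The terms containing $\theta+1$ cancel in (5). So $\bar a(\theta)$ is a convex combination of $\bar a_n-\Delta U$ and $\bar a_o-\Delta V$. Both converge to $(1-\ell)/\gamma$.

The ratio of the better static value to $\bar a(\theta)$ therefore tends to $1/(1-\ell)$. Taking the supremum gives $\kappa$. The numerical bounds on $\kappa$ follow from Lemma 4(a). ∎

**Proof of Theorem 2.** Let
$$\phi(u)=1-\frac1{K(u)}=\frac{u(1-u)}{1-u+u^2/2}.$$
The derivative of $\phi$ has the sign of $u^2-4u+2$. So $\phi$ increases on $[0,2-\sqrt2]$ and decreases on $[2-\sqrt2,1]$. Its maximum is $\sqrt2-1$, which corresponds to $K=1+1/\sqrt2$.

*Upper bound.* By Lemma 1(a) we may assume $\Delta>0$. Take $Z=Y$, and choose $z$ with $U(z)=V(z)=u$. Since $L_n\ge\xi_1$ and $d_n\ge\mu$,
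$$U(z)\le\frac{E[(z-\xi)^+]}{\mu},\qquad V(z)=\frac{E[(\xi-z)^+;T\le\xi]}{\mu}\le\frac{E[(\xi-z)^+]}{\mu}.$$
Use the first bound if $z\le\mu$ and the second otherwise. In both cases $u\le\beta(\xi)\le b$.

Put $v=V(0)\in[u,1]$. Then $E[Y_o]=vd_o$ and $E[W]=(1-v)d_o$.

The function $t\mapsto P(\xi\ge t)$ is nonincreasing, so its value at $T$ has nonpositive covariance with $T$. This gives $E[G_o]=E[T\mid T\le\xi]\le E[T]$. By (4),
$$\Delta\le E[W]=(1-v)d_o .$$
Next, $E[\xi^2]\ge\gamma E[Y_o^2]\ge\gamma v^2d_o^2$. By (4) again,
$$\bar a_o\ge d_o\big(v^2/2+1-v\big).$$
Lemma 2 now gives
$$1-\frac1{\mathcal R}\le u\cdot\frac{1-v}{1-v+v^2/2}\le\phi(u)\le\phi\big(\min\{b,2-\sqrt2\}\big).$$
The middle step holds because the fraction decreases in $v$ and $v\ge u$. We used only $Z=Y$, so postponed selections are covered.

*Sharpness.* The case $b=0$ follows from $\mathcal R\ge1$. Otherwise fix $u=\min\{b,2-\sqrt2\}$ and a small $\varepsilon>0$. Define $\eta$ by $\eta/(1-\eta)=u\varepsilon^2/(1-u)$, and let
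$$\xi=\begin{cases}1&\text{with probability }\eta,\\ \varepsilon^2&\text{otherwise,}\end{cases}\qquad T=\begin{cases}2\varepsilon^2&\text{with probability }\varepsilon,\\ 3\varepsilon^2&\text{otherwise,}\end{cases}\qquad\theta=\tfrac52\varepsilon^2 .$$
Then $\eta/\mu=u$ and $\mu\le\varepsilon^2/(1-u)$. Also $\beta(\xi)=u(1-\mu)\le b$.

Under DOP a transfer succeeds exactly when $\xi=1$. So $Y_o=1$, and $G_o$ has the law of $T$. Consequently
$$d_o=\frac1u,\qquad\Delta=E[W]=\frac{1-u}{u},\qquad\bar a_o=\frac u2+\frac{1-u}{u}+O(\varepsilon^2).$$

Under DNP we have $\nu\le3$, so $d_n\le3\mu=O(\varepsilon^2)$. All partial sums before the $\nu$-th are at most $3\varepsilon^2$, so
$$L_n^2\le\sum_{l\le\nu}\xi_l^2+6\varepsilon^2L_n .$$
By (3), $\bar a_n\le E[\xi^2]/(2\mu)+6\varepsilon^2$. This is below $\bar a_o$ for small $\varepsilon$.

Set $c=2d_n(\bar a_o-\bar a_n)>0$. With $\varepsilon$ fixed, replace $T$ by $M$ with probability $c/M^2$, and let $M\to\infty$. Given $T=M$, we have $M\le L_n\le M+1$. So $E[L_n^2]$ increases by $c$ in the limit, and $\bar a_n$ converges to $\bar a_o$. Every other quantity in (5) converges to its former value.

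In this limit $\pi_o=\varepsilon$ and $\pi_n=1-\varepsilon$. Formula (5) is then a convex combination of the following two numbers.

- The DNP term is $\bar a_o+\Delta E[Y_n;G_n<\theta]/d_n$. It lies in $[0,\bar a_o+\Delta]$, and its weight is at most $\pi_nd_n/(\pi_od_o)=O(\varepsilon)$.
- The DOP term is $\bar a_o-\Delta(1-\varepsilon)u$.

Now let $\varepsilon\to0$. Both static values tend to $u/2+(1-u)/u$, while $\bar a(\theta)$ tends to $u/2+(1-u)^2/u$. The ratio of these limits is $K(u)$. ∎

## Appendix B: Some useful estimates

Let $\delta$ denote the numerator of $\ell(m,x,y)$ in (6).

**Lemma 4.** *(a) $0.02821<\ell^*<0.02831$.*

*(b) If $\ell(m,x,y)\ge0.0282$, then*
$$\frac{m^2+xy}{2(1+m)^2}<\frac{\delta}{1-\delta}.$$

**Proof.** (a) The lower bound follows from
$$\ell(2.3,\,1.5,\,0.4)=\frac{0.512746\ldots}{18.169821\ldots}=0.028219\ldots$$

For the upper bound, let $\psi(w)=(e^w-1)/w$. Direct integration gives
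$$J(x,y):=\iint_{r_1,r_2\ge0,\ r_1+r_2\le1}e^{xr_1-yr_2}\,dr_1\,dr_2=\frac{\psi(x)-\psi(-y)}{x+y},$$
and therefore
$$\frac{ye^x+xe^{-y}}{x+y}=1+xyJ(x,y).$$
By Hölder's inequality, $\log J$ is convex. At $(1.5,0.4)$, to five decimals,
$$\log J=-0.23844,\qquad\partial_x\log J=0.43591,\qquad\partial_y\log J=-0.26932 .$$
The tangent plane there has intercept $-0.7846$ to four decimals. Rounding all three coefficients down, we obtain for $x,y>0$
$$\log J\ge-0.785+0.435x-0.27y.\tag{11}$$

Suppose $\ell=\ell(m,x,y)>0$, and put $g=(1+m)e^{-m}$. Definition (6) can be rewritten as
$$1-g=g\,xyJ+\frac{\ell(1+m)}{y}+\frac{\ell e^{m+y}}{x}.$$
Apply the weighted AM–GM inequality with weights $(w_1,w_2,w_3)=(0.24,0.36,0.40)$. Let $H=-\sum w_l\log w_l>1.07681$. Using (11),
$$\begin{aligned}\log(1-g)\ge{}&H-0.1884+0.76\log\ell+0.6\log(1+m)+0.16m\\&+(0.1044x-0.16\log x)+(0.3352y-0.12\log y).\end{aligned}$$
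For $c_1,c_2>0$, the minimum of $c_1w-c_2\log w$ over $w>0$ is $c_2(1-\log(c_2/c_1))$. So the two last brackets exceed $0.09168$ and $0.24326$, respectively. It follows that
$$0.76\log\ell\le f(m)-1.2233,\qquad f(m):=\log(1-g)-0.6\log(1+m)-0.16m.\tag{12}$$

It remains to maximize $f$. We have
$$(1+m)f'(m)=\frac{m(1+m)}{e^m-1-m}-0.76-0.16m .$$
This is strictly decreasing, because $(1+m)/m$ decreases and $(e^m-1-m)/m^2$ increases. Evaluation gives
$$f(2.3)<-1.4861,\qquad0<f'(2.3)<0.003,\qquad f'(2.35)<0 .$$
So $f$ increases on $(0,2.3]$ and has its maximum in $(2.3,2.35)$. Between $2.3$ and the maximizer, $f'\le f'(2.3)$. Therefore
$$\max f<-1.4861+0.05\cdot0.003<-1.4859 .$$
By (12), $\ell^*\le\exp(-2.7092/0.76)<0.02831$.

(b) If $\ell\ge0.0282$, then (12) gives $f(m)>-1.489$. Since $f(2.1)<-1.492$ and $f$ increases on $(0,2.3]$, we get $m>2.1$. Hence $e^m/x\ge e^m/m>3.88$, and (6) yields
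$$\delta\ge0.0282\Big(\frac{3.1}{y}+3.88\,e^y\Big).$$
The inequality $e^y\ge2y+0.6$ shows that the bracket is at least $2\sqrt{3.1\cdot7.76}+2.328>12$. So $\delta>1/3$. The inequality $e^y\ge ey$ shows that $\delta>y/4$. Together they give
$$\frac{\delta}{1-\delta}>\frac12\max\{1,y/2\}.$$
Finally, since $x\le m$,
$$m^2+xy\le(m^2+2m)\max\{1,y/2\}<(1+m)^2\max\{1,y/2\}.$$
This proves (b). ∎
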